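# Differentially Private Bootstrap without Sensitivity Bounds: Consistency Suffices

Claude

*Autonomous unpublished manuscript*

## Abstract

Private versions of the bootstrap have so far required more than the bootstrap itself requires: a sensitivity bound, conditions on bias and moments, or a private estimator supplied by the user. We show that none of these is necessary. We give an $\varepsilon$-differentially private (DP) algorithm that calls an arbitrary real-valued statistic as a black box. Suppose that Efron's bootstrap is consistent for the statistic and that its unknown convergence rate varies at most polynomially. Then the algorithm releases the statistic with an error that is negligible relative to the sampling error, and it releases the whole bootstrap distribution with vanishing Kolmogorov error. Its confidence intervals (CIs) are asymptotically the same as the non-private ones.

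One tuning parameter must grow slowly relative to the accuracy of the bootstrap. A single choice covers every problem with bootstrap error $O((\log n)^{-c})$ for some $c>0$, using polylogarithmically many calls to the statistic and nearly linear additional time. The analysis rests on a new property of resampling: a consistent bootstrap distribution is automatically stable under adversarial deletion of a growing number of records. We also prove that neither the restriction on the convergence rate nor the dependence on the bootstrap error can be dropped.

## 1 Introduction

An analyst who publishes an estimate from confidential data must protect the individuals in the data and must also report the uncertainty of the estimate. Differential privacy (Dwork et al., 2006) is the standard framework for the first task. The bootstrap (Efron, 1979) is the standard general tool for the second, largely because it needs only the ability to recompute the statistic.

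Combining the two has meant giving up this generality. Wang, Cheng, and Awan (2025) add Gaussian noise to each bootstrap replicate, so their inference needs a small bound on the change that one record can cause. No such bound exists for the mean of unbounded data, least squares, logistic regression, or quantile regression. In the last two cases they bound the covariates and add a penalty, which changes the target to a penalized parameter.

This leaves a basic question. If all we know is that the bootstrap works for a statistic, can the same inference be done privately? The two requirements look very different. Consistency concerns typical datasets, and it survives arbitrary changes to the statistic on datasets that samples and resamples rarely visit. Privacy constrains every pair of neighboring datasets.

**Our contributions** We answer the question affirmatively.

1. *Consistency implies worst-case stability* (Theorem 4). If the bootstrap has error $e_n\to0$, then an adversary who sees the data and deletes $o(\min\{\log(1/e_n),\log n\}^{1/3})$ records changes the bootstrap distribution by $o_P(1)$. Nothing else is assumed about the statistic.

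2. *The bootstrap can be made private at no first-order cost* (Theorem 11). Our algorithm is $\varepsilon$-DP for every statistic and sample size. Under bootstrap consistency, it asymptotically reproduces the estimate, the bootstrap distribution, and the CIs. It is given no range for the data or the parameter, and it does not know the convergence rate.

3. *The two qualifications in that theorem are needed* (Proposition 12). Privatization can be impossible at very fast convergence rates, and no single mechanism can follow a bootstrap that converges arbitrarily slowly.

**Related work** Brawner and Honaker (2018) proposed a DP bootstrap. Wang et al. (2025) corrected its privacy analysis and proved validity of CIs for smooth functionals of finitely supported distributions. Dette and Graw (2025) used the $m$ out of $n$ bootstrap for statistics with sensitivity $O(1/n)$. Pandey et al. (2026) perturb only the final resampling quantile, given a global or smooth sensitivity bound. Sohn and Ročková (2026) privatize a Bayesian bootstrap for losses with bounded gradients.

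Chadha et al. (2024) and Shoham et al. (2025) take an accurate private estimator as input. Theorem 11 constructs an estimator with exactly the accuracy property that Shoham et al. assume. The methods based on small resamples also apply to some statistics for which Efron's bootstrap fails, and we do not treat those statistics.

Among black-box methods, Smith (2011) used sample-and-aggregate (Nissim et al., 2007) to preserve the limit law of a root-$n$ asymptotically normal estimator with bias $O(1/n)$ and bounded standardized third moment. Linder et al. (2025), extending Fang et al. (2022), privately evaluate any function by querying it on all large subsets of the data. Their accuracy depends on how much the function varies over those subsets. Steinke and Steinke (2025) use fewer and smaller subsets, and their failure probability is multiplied by the number of queries. Bootstrap consistency does not directly supply the hypotheses of any of these results. Our formula (2) adapts the deletion-based constructions in this line of work. We prove that it is accurate under consistency alone and that it can be computed quickly.

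Giné and Zinn (1990), Mammen (1992), and Beran (1997) derived consequences of bootstrap consistency for empirical processes, linear statistics, and parametric models, respectively. Soloff et al. (2024) proved that bagging is stable under deletion of a *typical* record, and Lemma 6 is a version of that fact. Privacy needs the *worst* records, for which stability can fail. Conditioning on the absence of records is the jackknife-after-bootstrap of Efron (1992). Our use of three replicates follows an identification idea of Kotlarski (1967).

**Organization** Section 2 fixes definitions. Section 3 develops the stability theorem and a low-sensitivity version of the bootstrap distribution. Section 4 gives the inference procedure, Section 5 the impossibility results, and Section 6 some open questions. All proofs are in the appendices.

## 2 Background in differential privacy and the bootstrap

Two datasets in $\mathcal X^n$ are neighbors if they differ in one entry. A statistic is any sequence of measurable maps $T_n:\mathcal X^n\to\mathbb R$. We write $[n]=\{1,\dots,n\}$, and $C$ denotes a constant that may change between occurrences.

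**Definition 1** A mechanism $\mathcal M$ is $\varepsilon$-DP if $\mathbb P(\mathcal M(D)\in S)\le e^\varepsilon\,\mathbb P(\mathcal M(D')\in S)$ for all neighbors $D,D'$ and all measurable $S$.

We use the following standard facts (Dwork and Roth, 2014). Privacy parameters add under adaptive composition. Changing $j$ records changes output probabilities by a factor of at most $e^{j\varepsilon}$. Adding independent $\mathrm{Lap}(\Delta/\varepsilon)$ noise to a vector with $\ell_1$-sensitivity $\Delta$ is $\varepsilon$-DP. Sampling a candidate with probability proportional to $\exp(-\varepsilon\cdot\mathrm{score}/2)$ is $\varepsilon$-DP if every score has sensitivity one.

An $\varepsilon$-DP mechanism is $\mu$-Gaussian DP (Dong et al., 2022) when $e^\varepsilon=\Phi(\mu/2)/\Phi(-\mu/2)$. Our positive results therefore hold in that framework too.

**The bootstrap** Let $D=(x_1,\dots,x_n)$ be i.i.d. from $P$. A resample is $D^*=(x_{\iota_1},\dots,x_{\iota_n})$, where the index vector $\iota$ is uniform on $[n]^n$. A star denotes conditioning on $D$. For $I\subsetneq[n]$, define
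$$F_I^*(y)=\mathbb P^*\big(T_n(D^*)\le y\mid \iota\text{ uses no index in }I\big).$$
Thus $F^*=F^*_\emptyset$ is the usual bootstrap distribution, and $F^*_I$ resamples from the records that remain after deleting $I$. We abbreviate $T_n(D)$ to $T_n$.

**Definition 2** The bootstrap is *consistent* at $P$ if there are $\theta\in\mathbb R$, numbers $a_n>0$, and a continuous distribution function $H$ such that $a_n(T_n-\theta)\Rightarrow H$ and
$$e_n:=\mathbb E\sup_y\big|F^*(T_n+y/a_n)-H(y)\big|\longrightarrow0 .$$
In that case we put $L_n=\min\{\log(1/e_n),\log n\}$, which tends to infinity.

In Section 4 we also assume that the rate varies at most polynomially:
$$|\log(a_n/a_m)|\le C\log(2n/m)\qquad\text{for all }m\le n. \tag{1}$$
This holds for $\sqrt n$ and for every other regularly varying sequence.

We need one inequality for functions of overlapping sets of variables.

**Proposition 3 (Finner, 1992)** Let $x_1,\dots,x_n$ be independent, and let finitely many functions $f_t\ge0$ depend only on $(x_i)_{i\in S_t}$, respectively. If $c_t\ge0$ and $\sum_{t:i\in S_t}c_t\le1$ for every $i$, then $\mathbb E\prod_tf_t^{c_t}\le\prod_t(\mathbb Ef_t)^{c_t}$.

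## 3 Privacy analysis of the bootstrap distribution

We first show that a consistent bootstrap distribution is stable on typical datasets. We then modify it so that it has low sensitivity on all datasets. Proofs are in Appendix A.

### 3.1 Consistency implies stability under worst-case deletion

**Theorem 4** Suppose that the bootstrap is consistent at $P$, and let $k_n\ge1$ be integers with $k_n^3=o(L_n)$. Then
$$\max_{|I|\le k_n}\|F_I^*-F^*\|_\infty\xrightarrow{p}0 .$$

There are about $n^{k_n}$ sets $I$, and $e_n$ may tend to zero arbitrarily slowly, so a union bound is unavailable even for one deletion. The proof uses three lemmas. The first says that a limit law reproduced by the bootstrap must have light tails.

**Lemma 5** If the bootstrap is consistent and $Y\sim H$, there is $c_0>0$ such that $\mathbb P(|Y|>A)\le\exp(-c_0A^{3/2})$ for all large $A$.

For the other two, let $\psi\in[0,1]$ be a function of three independent index vectors. Let $\Psi_I$ be its conditional mean given that none of them uses an index in $I$.

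**Lemma 6** For $1\le k\le n/4$,
$$\binom nk^{-1}\sum_{|I|=k}(\Psi_I-\Psi_\emptyset)^2\le 2ke^{8k}n^{-1/2}.$$

**Lemma 7** Suppose that $\psi$ is a fixed function of the three resampled datasets. There are absolute constants $C,n_0$ such that, for $n\ge n_0$, $1\le k\le\sqrt n$, and every constant $c\in[0,1]$,
$$\mathbb E\max_{|I|=k}|\Psi_I-c|\le (Ck)^k\big(\mathbb E|\Psi_\emptyset-c|+n^{-1/2}\big)^{1/4}.$$

Lemma 7 says that a bootstrap expectation which is nearly constant stays nearly constant after adversarial deletions. It does not apply to $F^*$ itself, whose location is random. It does apply to contrasts between replicates, so deletions preserve the *shape* of $F^*$.

Deletions could still *shift* $F^*$. However, deleting $k$ records conditions on an event of probability about $e^{-k}$, so it multiplies probabilities by at most about $e^k$. A law with the tails in Lemma 5 does not dominate any nontrivial shift of itself within a constant factor. This rules out the shift.

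### 3.2 A low-sensitivity version and its computation

To compute efficiently, we give the bootstrap a product structure. For $\xi\in\{0,1\}^n$, call record $i$ *available* if $\xi_i=1$. Define a random variable $T(\xi)$ as follows. Draw a uniform index vector $\iota$. If it has more distinct values than there are available records, return $0$. Otherwise, relabel its distinct values by a uniformly random injection into the available records, and return $T_n$ of the resulting dataset.

Let the $\xi_i$ be i.i.d. $\mathrm{Bernoulli}(4/5)$, and put
$$Q_I(y)=\mathbb P^*\big(T(\xi)\le y\mid \xi_i=0\text{ for all }i\in I\big).$$
For an integer $1\le k\le n$, define
$$g(y)=\min_{0\le j\le k}\Big\{\frac jk+\min_{|J|\le j}\ \max_{|I|\le k-j}Q_{J\cup I}(y)\Big\}. \tag{2}$$

**Proposition 8** The following hold for every statistic.

1. $\min_{|I|\le k}Q_I(y)\le g(y)\le\max_{|I|\le k}Q_I(y)$.
2. As a function of the dataset, $g(y)$ has sensitivity at most $1/k$.
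3. If $k_n=o(\log n)$, then $\max_{|I|\le k_n}\|Q_I-F_I^*\|_\infty\to0$ uniformly over datasets.

Formula (2) appears to need a search over about $n^k$ sets. In fact only $e^{O(k)}$ records can matter, and they can be found by sampling.

**Proposition 9** For every $y$ and $\delta\in(0,1)$, a randomized algorithm returns $\hat g(y)\in[0,1]$ such that $\mathbb P^*(|\hat g(y)-g(y)|>1/k)\le\delta$ on every dataset. It makes $e^{O(k^2)}\log(2n/\delta)$ calls to $T_n$ and uses $ne^{O(k^2)}\log(2n/\delta)$ further arithmetic operations.

## 4 Statistical inference with the private bootstrap

Proposition 8 lets us release the bootstrap distribution function at a slowly growing number of points. We still have to decide privately where to place those points, and we have to recover $T_n$, which need not be the center of $F^*$. Proofs are in Appendix B.

### 4.1 Finding the location and scale

Let $n\ge2$ and $R=\min\{n,\lceil\log^5n\rceil\}$. At each level $r\in[R]$, take $r$ disjoint blocks of $\lfloor n/r\rfloor$ records. On block $b$, let $t_{rb}$ be the value of the statistic. Let $s_{rb}$ be the absolute difference between $t_{rb}$ and one bootstrap replicate from that block.

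The candidates for location and scale are the pairs $(u,s)$ with
$$s=e^j,\quad j\in\mathbb Z,\quad |j|\le\log^2n,\qquad u\in s\mathbb Z,\quad |u|\le n .$$
Block $(r,b)$ *accepts* $(u,s)$ if $e^{-\sqrt r}s\le s_{rb}\le e^{\sqrt r}s$ and $|t_{rb}-u|\le e^{\sqrt r}s$. Otherwise it *rejects* the candidate. Define
$$\mathrm{score}(u,s)=\max_{r\in[R]}\big(\#\{\text{blocks at level }r\text{ that reject }(u,s)\}-r/2\big)_+ .$$
Draw $(\tilde u,\tilde s)$ with probability proportional to $\exp(-\varepsilon\cdot\mathrm{score}(u,s)/6)$.

**Lemma 10** The pair $(\tilde u,\tilde s)$ is $\varepsilon/3$-DP. If the bootstrap is consistent and (1) holds, then $a_n(\tilde u-\theta)=O_P(1)$ and $\log(a_n\tilde s)=O_P(1)$.

Using all levels in one score is what removes logarithmic factors from this conclusion.

### 4.2 The algorithm and its guarantee

For a distribution function $F$, let $q_1(F)=4\int_{1/4}^{1/2}F^{-1}(t)\,dt$ and $q_2(F)=4\int_{1/2}^{3/4}F^{-1}(t)\,dt$.

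**Algorithm 1** (input: dataset $D$, black-box statistic, budget $\varepsilon$, integer $1\le k\le n$)

1. Draw $(\tilde u,\tilde s)$ as in Section 4.1.
2. Put $l=\lceil k^{1/4}\rceil$, $N=2l^2+1$, $\varepsilon'=\varepsilon/15$, and $\delta=\varepsilon'e^{-k\varepsilon'}/2$. For each integer $|j|\le l^2$, set $y_j=\tilde u+j\tilde s/l$, compute $\hat g(y_j)$ with failure probability $\delta/N$, and let
$$Z_j=\hat g(y_j)+\mathrm{Lap}\big(N/(k\varepsilon')\big).$$
3. Set $\tilde F(y)=0$ for $y<y_{-l^2}$ and $\tilde F(y)=1$ for $y\ge y_{l^2}$. For other $y$, let $\tilde F(y)$ be $\max\{Z_j:y_j\le y\}$ truncated to $[0,1]$.
4. On each block $b$ of level $R$, let $\hat F_b$ be the empirical distribution of $R$ bootstrap replicates. Put
$$\beta_b=\frac{t_{Rb}-q_1(\hat F_b)}{q_2(\hat F_b)-q_1(\hat F_b)},\qquad \tilde\beta=\tan\Big(\frac1R\sum_{b=1}^R\arctan\beta_b+\mathrm{Lap}\Big(\frac{3\pi}{R\varepsilon}\Big)\Big),$$
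with $\beta_b=0$ if its denominator vanishes.
5. Return $\tilde F$ and $\tilde T=q_1(\tilde F)+\tilde\beta\,(q_2(\tilde F)-q_1(\tilde F))$.

**Theorem 11** Fix $\varepsilon>0$ and an arbitrary statistic.

1. For all $n\ge2$ and $1\le k\le n$, Algorithm 1 is $\varepsilon$-DP. It makes $e^{O(k^2)}\mathrm{polylog}(n)$ calls to the statistic and uses $ne^{O(k^2)}\mathrm{polylog}(n)$ further arithmetic operations.

2. Suppose that the bootstrap is consistent at $P$, that (1) holds, and that $k=k_n\to\infty$ with $k_n^3=o(L_n)$. Then
$$a_n(\tilde T-T_n)\xrightarrow{p}0\qquad\text{and}\qquad\|\tilde F-F^*\|_\infty\xrightarrow{p}0 .$$

3. Under the same conditions, for every $\alpha\in(0,1)$ the interval
$$\big[\,2\tilde T-\tilde F^{-1}(1-\alpha/2),\ \ 2\tilde T-\tilde F^{-1}(\alpha/2)\,\big]$$
covers $\theta$ with probability tending to $1-\alpha$. If the $\alpha/2$ and $1-\alpha/2$ quantiles of $H$ are unique, its endpoints differ from those of the non-private basic bootstrap interval by $o_P(1/a_n)$, and the ratio of the two widths tends to one in probability.

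**Remark (choice of $k$)** Since $L_n\to\infty$, every consistent bootstrap admits a suitable sequence $k_n$. The choice $k_n\sim(\log\log n)^{1/4}$ works simultaneously for all statistics and populations that satisfy (1) and have $e_n=O((\log n)^{-c})$ for some $c>0$. It makes polylogarithmically many calls. Privacy holds whether or not $k$ is well chosen.

**Examples** Theorem 11 turns existing consistency theorems into private inference procedures. It applies to means with only a finite variance (Bickel and Freedman, 1981), to quantile regression without a penalty (Hahn, 1995), and to semiparametric M-estimators (Cheng and Huang, 2010), each under the conditions of the non-private result. For a statistic of fixed dimension $d$, apply it to each coordinate with budget $\varepsilon/d$.

## 5 Limits of the guarantee

The next result, proved in Appendix C, explains the conditions in Theorems 4 and 11.

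**Proposition 12** Fix $\varepsilon>0$.

1. There are a statistic and a population with $a_n=\sqrt n$ and $e_n=O(n^{-1/2})$ for which the conclusion of Theorem 4 fails at $k_n=\lceil2\log n\rceil$.

2. There is a statistic with the following property. For every sequence of $\varepsilon$-DP mechanisms $\mathcal M_n$, there is a population at which the bootstrap is consistent with $a_n=\sqrt n$, but $\sqrt n(\mathcal M_n-T_n)$ does not tend to zero in probability.

3. There are a statistic and a family of populations with $e_n=O(n^{-1/2})$ and $a_n=e^{n^2}$ such that, for every sequence of $\varepsilon$-DP mechanisms, $a_n(\mathcal M_n-\theta)$ fails to be tight at some member of the family.

Part 1 shows that the number of deletions in Theorem 4 is correct up to the power of $L_n$. Part 2 shows that any mechanism must make some commitment about the speed of the bootstrap, as ours does through $k_n$. Part 3 shows that (1) cannot simply be omitted.

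## 6 Conclusion

Consistency of the bootstrap already contains the stability that differential privacy needs. At polynomially varying rates, a statistic for which the bootstrap is consistent can therefore be released privately, together with its bootstrap distribution, at no first-order statistical cost.

Our accuracy guarantees are asymptotic and hold at each fixed population. The admissible $k_n$ grows slowly, and we do not claim that Algorithm 1 competes at moderate sample sizes with methods that exploit a known sensitivity bound. It remains open to find the best power of $L_n$ in Theorem 4, and to determine what additional assumptions would let a black-box mechanism preserve second-order accuracy.

## Appendix A. Proofs for Section 3

### A.1 Proofs for Section 3.1

**Proof of Lemma 5.** Let $p=0.7$. For $n\ge4$, a given record appears in a resample with probability $1-(1-1/n)^n\le p$. For $\lambda,K>0$, put
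$$\phi(y)=\lambda\min\{|y|,K\},\qquad m_K(\lambda)=\mathbb Ee^{\phi(Y)},\qquad X^*=a_n(T_n(D^*)-\theta).$$
Apply Proposition 3 to the functions $e^{\phi(X^*)}$, one for each index vector, with weights $n^{-n}/p$. Bounding the geometric mean on the right by the arithmetic mean gives
$$\mathbb E\exp\big(p^{-1}\mathbb E^*\phi(X^*)\big)\le\big(\mathbb Ee^{\phi(X^*)}\big)^{1/p}.$$

Both $\phi$ and $e^\phi$ are bounded, continuous, and of bounded variation. By consistency we may pass to the limit. With $Y'$ an independent copy of $Y$,
$$\mathbb E\exp\big(p^{-1}\mathbb E[\phi(Y+Y')\mid Y]\big)\le\big(\mathbb Ee^{\phi(Y+Y')}\big)^{1/p}.$$
Since $\phi(Y)-\phi(Y')\le\phi(Y+Y')\le\phi(Y)+\phi(Y')$, we obtain
$$m_K(\lambda/p)\le m_K(\lambda)^{2/p}e^{\mathbb E\phi(Y)/p}\le m_K(\lambda)^{3/p}, \tag{3}$$
where the last step is Jensen's inequality.

Suppose that $m(\lambda):=\mathbb Ee^{\lambda|Y|}$ were infinite for every $\lambda>0$. By continuity in $K$, we could choose $K(\lambda)$ with $m_{K(\lambda)}(\lambda)=2$. The variables $\exp(\lambda\min\{|Y|,K(\lambda)\})$ would have mean $2$ and tend pointwise to $1$ as $\lambda\downarrow0$. By (3), they would also be bounded in $L^{1/p}$ and hence uniformly integrable. This is a contradiction. So $m$ is finite at some $\lambda>0$, and then it is finite everywhere by (3).

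Let $K\to\infty$ in the first inequality of (3), and put $u(\lambda)=\lambda^{-3}\log m(\lambda)$. Then
$$u(\lambda/p)\le2p^2u(\lambda)+p^2\lambda^{-2}\mathbb E|Y| .$$
As $2p^2=0.98<1$, the sequence $u(p^{-j})$ is bounded. Monotonicity of $m$ gives $\log m(\lambda)\le C\lambda^3$ for $\lambda\ge1$. Markov's inequality with $\lambda=\sqrt{A/(2C)}$ finishes the proof. ∎

**Proof of Lemma 6.** The three vectors avoid a given $k$-set with probability $q=(1-k/n)^{3n}\ge e^{-4k}$. Let $\bar\psi=\psi-\Psi_\emptyset$, and let $\bar\psi'$ be an independent copy based on three further vectors. Let $V$ be the number of indices missed by all six vectors, and put $U=\binom Vk/\binom nk$. Writing each square as a product of two independent expectations, the left side of the lemma equals
$$q^{-2}\,\mathbb E[\bar\psi\bar\psi'U]=q^{-2}\,\mathbb E[\bar\psi\bar\psi'(U-\mathbb EU)]\le q^{-2}\sqrt{\operatorname{Var}U}.$$
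Changing one of the $6n$ draws changes $V$ by at most one, and so changes $U$ by at most $k/n$. The Efron–Stein inequality gives $\operatorname{Var}U\le3k^2/n$. ∎

**Proof of Lemma 7.** The number $v=\mathbb E(\Psi_I-c)^2\le1$ is the same for all $k$-sets $I$. By Lemma 6,
$$v\le2\,\mathbb E|\Psi_\emptyset-c|+4ke^{8k}n^{-1/2}. \tag{4}$$

Put $n'=n-k$. Every $\Psi_I$ with $|I|=k$ is the same symmetric function of the $n'$ records outside $I$. Write its Hoeffding decomposition as
$$\Psi_I-\mathbb E\Psi_I=\sum_{\emptyset\ne S\subseteq[n]\setminus I}\varphi_{|S|}(x_S),\qquad w_j=\binom{n'}j\,\mathbb E\varphi_j^2 .$$
Orthogonality gives $w_j\le v$.

We also have $w_j\le0.96^j$ for large $n$. To see this, write $\Psi_I$ as the average of functions $\psi_\iota$ of the data, where $\iota$ now consists of $3n$ uniform draws from $[n]\setminus I$. The Hoeffding component $\psi_{\iota,S}$ vanishes unless every index of $S$ is drawn. By Cauchy–Schwarz,
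$$\mathbb E\varphi_{|S|}^2\le\mathbb P(\text{all of }S\text{ is drawn})\cdot\mathbb E_\iota\mathbb E\psi_{\iota,S}^2 .$$
Multinomial counts are negatively associated (Joag-Dev and Proschan, 1983), so the probability is at most $(1-(1-1/n')^{3n})^{|S|}$. The base tends to $1-e^{-3}<0.96$. Summing over $|S|=j$ and using $\sum_S\mathbb E\psi_{\iota,S}^2\le1$ proves the claim. The two bounds together give $w_j\le\sqrt v\,0.98^j$.

For $J\subseteq[n]$, let $Z_J$ be the sum of $\varphi_{|S|}(x_S)$ over all $S$ with $J\subseteq S\subseteq[n]$ and $1\le|S|\le n'$. Inclusion–exclusion gives
$$\Psi_I-\mathbb E\Psi_I=\sum_{J\subseteq I}(-1)^{|J|}Z_J,\qquad\text{so}\qquad\max_{|I|=k}(\Psi_I-\mathbb E\Psi_I)^2\le2^k\sum_{|J|\le k}Z_J^2 .$$
A $j$-set has at most $(j+1)^k$ subsets of size at most $k$. For $j\le n'$ we also have
$$\binom nj\Big/\binom{n'}j=\prod_{i=0}^{k-1}\Big(1+\frac j{n-j-i}\Big)\le(j+1)^k .$$
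Orthogonality now yields
$$\mathbb E\max_{|I|=k}(\Psi_I-\mathbb E\Psi_I)^2\le2^k\sum_{j=1}^{n'}(j+1)^{2k}w_j\le2^k(2k)!\,50^{2k+1}\sqrt v .$$
Take square roots, use $|\mathbb E\Psi_I-c|\le v^{1/4}$, and substitute (4). ∎

**Proof of Theorem 4.** Write $k=k_n$ and $L=L_n$, and take $n$ large. Let $G_I$ be the conditional law of $a_n(T_n(D^*)-T_n)$ given $D$ and given that the resample avoids $I$. Put $\Delta=\|G_\emptyset-H\|_\infty$. Then $\mathbb E\Delta\le e^{-L}$ and, as measures,
$$G_I\le e^{2k}G_\emptyset\qquad(|I|\le k). \tag{5}$$

Set $A=(L/c_0)^{2/3}$ and $\Lambda=L/(100A)$. Lemma 5 gives $\mathbb P(|Y|>A)\le e^{-L}$. Also $\Lambda$ has order $L^{1/3}$, so $k/\Lambda\to0$. Let $[y]_A$ denote $y$ truncated to $[-A,A]$, and define
$$M_I(\lambda)=\int e^{\lambda[y]_A}\,dG_I(y),\qquad M(\lambda)=\int e^{\lambda[y]_A}\,dH(y),\qquad\ell_I=\log\frac{M_I}{M}.$$
Fix $\lambda_0\neq0$. Put $\lambda_j=(-2)^j\lambda_0$, and let $h$ be the largest integer with $|\lambda_h|\le\Lambda$.

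*Step 1: deletions preserve the shape.* For $|\lambda|\le\Lambda/2$, consider
$$\psi_\lambda=\exp\big(\lambda[Y_1+Y_2-2Y_3]_{4A}\big)\le e^{L/50}.$$
Let $\Psi_{I,\lambda}$ and $c_\lambda$ be its means when $Y_1,Y_2,Y_3$ are i.i.d. from $G_I$ and from $H$, respectively. The centering $T_n$ cancels in $Y_1+Y_2-2Y_3$, so $\psi_\lambda$ is a fixed function of three resampled datasets. It is monotone in each $Y_i$, which gives $|\Psi_{\emptyset,\lambda}-c_\lambda|\le3e^{L/50}\Delta$.

Apply Lemma 7 to $e^{-L/50}\psi_\lambda$ and sum over the sizes of $I$. Since $k\log k=o(L)$,
$$\mathbb E\max_{|I|\le k}|\Psi_{I,\lambda}-c_\lambda|\le e^{L/50}(k+1)(Ck)^k(4e^{-L/2})^{1/4}\le e^{-L/10}.$$
As $h=O(\log L)$, Markov's inequality shows that, with probability tending to one,
$$\Delta\le e^{-L/2}\qquad\text{and}\qquad\max_{0\le j<h}\ \max_{|I|\le k}|\Psi_{I,\lambda_j}-c_{\lambda_j}|\le e^{-L/20}.$$
We work on this event.

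When all $|Y_i|\le A$, the function $\psi_\lambda$ equals $e^{\lambda[Y_1]_A}e^{\lambda[Y_2]_A}e^{-2\lambda[Y_3]_A}$. This product always lies in $[e^{-L/50},e^{L/50}]$. By (5), $G_I(|y|>A)\le3e^{2k-L/2}$. Hence both
$$|\Psi_{I,\lambda}-M_I(\lambda)^2M_I(-2\lambda)|\qquad\text{and}\qquad|c_\lambda-M(\lambda)^2M(-2\lambda)|$$
are at most $9e^{L/50+2k-L/2}$. Divide by $M(\lambda)^2M(-2\lambda)\ge e^{-L/50}$ and take logarithms. For a deterministic $\eta_n\to0$, we get
$$|2\ell_I(\lambda_j)+\ell_I(\lambda_{j+1})|\le\eta_n\qquad(0\le j<h,\ |I|\le k). \tag{6}$$

*Step 2: deletions cause no shift.* For $|\lambda|\le\Lambda$ we have $M(\lambda)\ge e^{-L/100}$. By (5),
$$M_I(\lambda)\le e^{2k}\big(M(\lambda)+e^{L/100}\Delta\big)\le2e^{2k}M(\lambda).$$
Thus $\ell_I(\lambda_j)\le2k+1$ for $0\le j\le h$.

Put $b_j=(-2)^{-j}\ell_I(\lambda_j)$. By (6), $|b_{j+1}-b_j|\le2^{-j-1}\eta_n$, so $|b_j-b_0|\le\eta_n$ for $j\le h$. For even $j$ we have $b_j\le(2k+1)2^{-j}$, and for odd $j$ we have $b_j\ge-(2k+1)2^{-j}$. Using both $j=h-1$ and $j=h$ gives
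$$\max_{|I|\le k}|\ell_I(\lambda_0)|\le\eta_n+\frac{4|\lambda_0|(2k+1)}{\Lambda}\longrightarrow0 .$$

*Step 3: conclusion.* By Lemma 5 and dominated convergence, $M(\lambda_0)\to\mathbb Ee^{\lambda_0Y}$. Therefore $\max_{|I|\le k}|M_I(\lambda_0)-\mathbb Ee^{\lambda_0Y}|\to0$ in probability for each $\lambda_0$.

Every subsequence has a further subsequence along which this convergence holds almost surely for all rational $\lambda_0$. Along it, let $I_n$ maximize $\|G_I-H\|_\infty$ over $|I|\le k$. By convexity, $M_{I_n}$ converges everywhere to the moment generating function of $H$. The continuity theorem shows that the truncation of $G_{I_n}$ converges weakly to $H$. Since $A\to\infty$, so does $G_{I_n}$. The convergence is uniform because $H$ is continuous. Thus $\max_{|I|\le k}\|G_I-H\|_\infty\to0$ in probability, which proves the theorem. ∎

### A.2 Proofs for Section 3.2

**Proof of Proposition 8.** The lower bound in part 1 is immediate, and the upper bound follows from $j=0$. In particular $g\in[0,1]$.

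For part 2, let $D$ and $D'$ differ in record $i$, and let $(j,J)$ attain the minimum in (2) for $D$. If $j=k$, then $g_D\ge1\ge g_{D'}$. Otherwise, use $(j+1,J\cup\{i\})$ for $D'$. When $i\in S$, the quantity $Q_S$ does not depend on record $i$. Hence
$$g_{D'}\le\frac{j+1}k+\max_{|I|\le k-j-1}Q^D_{J\cup\{i\}\cup I}\le g_D+\frac1k .$$
Exchanging $D$ and $D'$ completes part 2.

For part 3, define the *tie pattern* of an index vector as the partition of its $n$ positions into groups with equal values. Under $F_I^*$, given the tie pattern, the groups receive records through a uniform injection into $[n]\setminus I$. The same holds under $Q_I$, given the pattern and given that enough records are available. The probability that too few are available tends to zero, because the fraction of distinct indices tends to $1-1/e<4/5$.

It remains to compare the law of the pattern with its law conditional on avoiding $I$. The latter depends only on $|I|$. Lemma 6, applied to indicators of sets of patterns, bounds their total variation distance by $(2ke^{8k}n^{-1/2})^{1/2}$. This tends to zero. ∎

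**Proof of Proposition 9.** We screen records by their noisy influences, a standard device in the analysis of Boolean functions (O'Donnell, 2014).

Fix $D$ and $y$. Let $f(\xi)=\mathbb P^*(T(\xi)\le y\mid\xi)$. Put $\chi(1)=1/2$ and $\chi(0)=-2$, so that the products $\prod_{i\in S}\chi(\xi_i)$ form an orthonormal basis. Denote the coefficients of $f$ by $\hat f(S)$, and define
$$\mathrm{Inf}_i=\sum_{S\ni i}2^{-|S|}\hat f(S)^2 .$$
Parseval's identity gives $\sum_i\mathrm{Inf}_i\le1$. Also $Q_I=\sum_{S\subseteq I}(-2)^{|S|}\hat f(S)$. For $|I|<k$ and $i\notin I$, Cauchy–Schwarz gives
$$|Q_{I\cup\{i\}}-Q_I|\le\Big(\sum_{S\subseteq I}8^{|S|+1}\Big)^{1/2}\mathrm{Inf}_i^{1/2}\le3^k\,\mathrm{Inf}_i^{1/2}. \tag{7}$$

To estimate the influences, draw $\xi$ and a uniformly random subset $U\subseteq[n]$. Obtain $\xi'$ by redrawing the coordinates in $U$, and run $T(\xi)$ and $T(\xi')$ with independent internal randomness. Expanding $f$ in the basis shows that
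$$\mathbf 1\{T(\xi)\le y\}\,\mathbf 1\{T(\xi')\le y\}\,\mathbf 1\{i\in U\}\,\chi(\xi_i)\chi(\xi_i')$$
has mean $\mathrm{Inf}_i$. It is bounded by $4$ in absolute value, and the same two calls serve every $i$.

Let $\tau=9^{-k}/(12k^4)$. By Hoeffding's inequality, $O(\tau^{-2}\log(2n/\delta))$ repetitions estimate all influences within $\tau$, with probability at least $1-\delta/2$. Let $W$ be the set of records whose estimate exceeds $2\tau$. If $|W|>1/\tau$, return $0$.

When the estimates are accurate, each $i\in W$ has $\mathrm{Inf}_i>\tau$, so $|W|\le1/\tau$. Each $i\notin W$ has $\mathrm{Inf}_i\le3\tau$, so (7) gives
$$|Q_I-Q_{I\cap W}|\le\frac1{2k}\qquad(|I|\le k).$$
Restricting $I$ and $J$ in (2) to subsets of $W$ is equivalent to replacing each $Q_S$ by $Q_{S\cap W}$. It therefore changes $g$ by at most $1/(2k)$.

The set $W$ has at most $(1+1/\tau)^k=e^{O(k^2)}$ subsets of size at most $k$. Estimate each corresponding $Q_I$ by an empirical frequency, within $1/(2k)$ and with total failure probability $\delta/2$. Return the restricted formula evaluated at these estimates. The error is at most $1/k$, and Hoeffding's inequality gives the stated cost. ∎

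## Appendix B. Proofs for Section 4

**Proof of Lemma 10.** Given the resampling indices, one record affects at most one block at each level. Every score thus has sensitivity one, which proves privacy.

Call a block at level $r$ *good* if $|\log(a_ns_{rb})|\le\sqrt r/2$ and $a_n|t_{rb}-\theta|\le e^{\sqrt r/2}$. Its size $m=\lfloor n/r\rfloor$ tends to infinity uniformly in $r\le R$. By consistency and continuity of $H$, both $a_m(t_{rb}-\theta)$ and $\log(a_ms_{rb})$ converge in law to finite random variables. By (1), $|\log(a_n/a_m)|\le C\log(4r)$.

Consequently there is $r_0\ge36$ such that, for large $n$, each block at a level $r_0\le r\le R$ is good with probability at least $0.9$. For an integer $r_1\ge r_0$, let $\mathcal E$ be the event that at least three quarters of the blocks are good at every level $r_1\le r\le R$. Blocks within a level are independent, so Hoeffding's inequality gives $\mathbb P(\mathcal E^c)\le Ce^{-r_1/25}$.

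Measure the error of a candidate by
$$\rho(u,s)=\max\big\{|\log(a_ns)|,\ \log(1+a_n|u-\theta|)\big\}.$$
Condition (1) implies $|\log a_n|=O(\log n)$. Thus all candidates have $\rho=O(\log^2n)$.

For large $n$, some candidate has $|\log(a_ns)|\le1/2$ and $|u-\theta|\le s$, and hence $\rho\le1$. Every good block at a level $r\ge36$ accepts it. On $\mathcal E$, its score is at most $r_1$.

Conversely, suppose that a good block at a level $r\ge36$ accepts $(u,s)$. Then
$$|\log(a_ns)|\le\tfrac32\sqrt r\qquad\text{and}\qquad a_n|u-\theta|\le e^{\sqrt r/2}+e^{5\sqrt r/2},$$
so $\rho(u,s)\le3\sqrt r$.

Now take a candidate with $i<\rho\le i+1$, where $i\ge3\sqrt{r_1}$ is an integer. For large $n$, the level $r=\lfloor i^2/9\rfloor$ lies in $[r_1,R]$, and all its good blocks reject the candidate. On $\mathcal E$, the score is therefore at least $\lfloor i^2/9\rfloor/4$. The number of candidates with $\rho\le i+1$ is at most $(2i+3)(2e^{2i+2}+1)\le Ce^{3i}$. For integers $i_0\ge3\sqrt{r_1}$, it follows that
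$$\limsup_n\mathbb P\big(\rho(\tilde u,\tilde s)>i_0\big)\le Ce^{-r_1/25}+Ce^{\varepsilon r_1/6}\sum_{i\ge i_0}e^{3i-\varepsilon\lfloor i^2/9\rfloor/24}.$$
Let $i_0\to\infty$ and then $r_1\to\infty$. ∎

**Proof of Theorem 11.**

*Privacy.* Step 1 is $\varepsilon/3$-DP by Lemma 10. Step 4 is $\varepsilon/3$-DP because, given its resampling indices, the average has sensitivity at most $\pi/R$.

For Step 2, condition on $(\tilde u,\tilde s)$. Let $p_D$ be the density of $(Z_j)$. Let $p_D^0$ be the density it would have with $g$ in place of $\hat g$. Proposition 8 gives $p_D^0\le e^{\varepsilon'}p_{D'}^0$ for neighbors $D,D'$.

With probability at least $1-\delta$, every $|\hat g(y_j)-g(y_j)|$ is at most $1/k$. In that case the conditional density of $(Z_j)$ is within a factor $e^{\varepsilon'}$ of $p_D^0$. In every case it is at most $e^{k\varepsilon'}p_D^0$, since $\hat g$ and $g$ lie in $[0,1]$. Therefore
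$$e^{-2\varepsilon'}\le(1-\delta)e^{-\varepsilon'}\le\frac{p_D}{p_D^0}\le e^{\varepsilon'}+\delta e^{k\varepsilon'}\le e^{2\varepsilon'} .$$
So $p_D\le e^{5\varepsilon'}p_{D'}$, and Step 2 is $\varepsilon/3$-DP. The remaining steps are post-processing.

*Cost.* Steps 1 and 4 make $O(R^2)$ calls and spend $O(nR)$ operations forming resamples. For each of the $O(\log^2n)$ scales, the score is a step function of $u$ with $O(R^2)$ pieces. We can sample a piece according to its total weight and then sample a uniform candidate in that piece. This takes polylogarithmically many operations. Proposition 9 bounds the cost of Step 2.

*Accuracy of $\tilde F$.* Let $H_n(y)=H(a_n(y-T_n))$. Consistency, Theorem 4, and Proposition 8 give $\|g-H_n\|_\infty\to0$ in probability. The largest Laplace variable in Step 2 is $O_P(k^{-1/2}\log k)$ in absolute value, and $\delta\to0$. Hence $\max_j|Z_j-H_n(y_j)|\to0$ in probability.

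By monotonicity, $\|\tilde F-H_n\|_\infty$ is at most this maximum plus the largest $H_n$-mass of a grid cell, including the two unbounded cells. By Lemma 10, the standardized mesh $a_n\tilde s/l$ tends to zero in probability. The standardized ends of the grid, $a_n(\tilde u-T_n)\pm la_n\tilde s$, tend to $\pm\infty$ in probability. Since $H$ is uniformly continuous, the largest mass tends to zero. Thus $\|\tilde F-H_n\|_\infty\to0$ and $\|\tilde F-F^*\|_\infty\to0$ in probability.

*Accuracy of $\tilde T$.* The functionals $q_1,q_2$ are weakly continuous and equivariant under increasing affine maps. Since $H$ is continuous, $q_2(H)>q_1(H)$. By consistency at sample size $\lfloor n/R\rfloor$ and the Dvoretzky–Kiefer–Wolfowitz inequality,
$$\beta_b\xrightarrow{p}\beta:=-\frac{q_1(H)}{q_2(H)-q_1(H)} .$$
The variables $\arctan\beta_b$ are bounded and identically distributed, so their average tends to $\arctan\beta$ in $L^1$. The noise in Step 4 vanishes, and hence $\tilde\beta\to\beta$ in probability. Also $a_n(q_i(\tilde F)-T_n)\to q_i(H)$ in probability for $i=1,2$. It follows that
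$$a_n(\tilde T-T_n)\xrightarrow{p}q_1(H)+\beta\,(q_2(H)-q_1(H))=0 .$$

*Confidence intervals.* Put $z=2\tilde T-\theta$. The interval covers $\theta$ exactly when $\tilde F^{-1}(\alpha/2)\le z\le\tilde F^{-1}(1-\alpha/2)$. This event contains $\{\alpha/2<\tilde F(z)<1-\alpha/2\}$ and is contained in $\{\tilde F(z)\ge\alpha/2,\ \tilde F(z-)\le1-\alpha/2\}$.

Both $\tilde F(z)$ and $\tilde F(z-)$ equal $H(a_n(T_n-\theta))+o_P(1)$, which converges in law to a uniform variable on $[0,1]$. This proves the coverage statement. At a level $t$ where $H$ has a unique quantile, both $a_n(\tilde F^{-1}(t)-T_n)$ and $a_n((F^*)^{-1}(t)-T_n)$ tend to $H^{-1}(t)$ in probability. The statements about endpoints and widths follow. ∎

## Appendix C. Proofs for Section 5

**Proof of Proposition 12.** For parts 1 and 2, a record is a triple $(u,v,z)$ of independent variables. Here $u,v\sim\mathcal N(0,1)$, and $z$ has a mass function $\pi$ on $\{0,1,2,\dots\}$. Define $T_n=\bar v$ if some record has $z=n$, and $T_n=\bar u$ otherwise. Then $\sqrt n\,T_n\sim\mathcal N(0,1)$.

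If $\pi(n)=0$, the Berry–Esseen theorem gives $e_n=O(n^{-1/2})$. If $B$ records have $z=n$, a resample misses all of them with probability at most $e^{-B}$. Since $\mathbb Ee^{-B}\le e^{-n\pi(n)/2}$, we also have
$$e_n\le Cn^{-1/2}+e^{-n\pi(n)/2}. \tag{8}$$

*Part 1.* Let $\pi(n)=(\log n)/n$ for $n=2^j$ with $j\ge10$, and put the remaining mass at $0$. Then $e_n=O(n^{-1/2})$. Along $n=2^j$, the set $I=\{i:z_i=n\}$ has at most $2\log n$ elements with probability tending to one.

Up to $o_P(1)$ in Kolmogorov distance, $F^*$ is $\mathcal N(\bar v,1/n)$ and $F_I^*$ is $\mathcal N(\bar u,1/n)$. Since $\sqrt n(\bar u-\bar v)\sim\mathcal N(0,2)$, their distance does not tend to zero.

*Part 2.* The bootstrap is consistent for every finitely supported $\pi$. We may assume that $\sqrt n(\mathcal M_n-T_n)\to0$ in probability for all such $\pi$, since otherwise we are done.

We construct $1=n_0<n_1<\cdots$ recursively. Let $\pi_j$ put mass $i/n_i$ at $n_i$ for $1\le i\le j$, and the rest at $0$. Choose $n_j$ so large that $j/n_j\le2^{-j}/n_{j-1}$ and, at sample size $n_j$ under $\pi_{j-1}$,
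$$\mathbb P\big(\sqrt{n_j}\,|\mathcal M_{n_j}-\bar u|>1\big)\le e^{-j^2}.$$
The limiting mass function $\pi_\infty$ has $n_j\pi_\infty(n_j)=j\to\infty$. By (8), the bootstrap is consistent under $\pi_\infty$.

Take a sample of size $n_j$ under $\pi_\infty$, and reset every label $z_i\ge n_j$ to $0$. This gives a sample under $\pi_{j-1}$ with the same $\bar u$. The number of changed records is binomial with mean at most $j+1$, so it is at most $2j$ with probability tending to one. By group privacy, under $\pi_\infty$,
$$\mathbb P\big(\sqrt{n_j}\,|\mathcal M_{n_j}-\bar u|>1\big)\le e^{2j\varepsilon-j^2}+o(1)\longrightarrow0 .$$
However, $T_{n_j}=\bar v$ with probability tending to one, and $\mathbb P(\sqrt{n_j}\,|\bar u-\bar v|>2)$ is a positive constant. Thus $\sqrt{n_j}\,|\mathcal M_{n_j}-T_{n_j}|>1$ with probability bounded away from zero.

*Part 3.* Let a record be $(\theta,u)$, where $\theta\in[0,1]$ is constant in the population and $u\sim\mathcal N(0,1)$. Let $T_n$ be the first coordinate of the first record plus $e^{-n^2}\bar u$. The bootstrap is consistent with $a_n=e^{n^2}$ and $e_n=O(n^{-1/2})$.

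By group privacy, every output law of $\mathcal M_n$ is at most $e^{\varepsilon n}$ times one fixed probability measure. Fubini's theorem gives
$$\int_0^1\mathbb P_\theta\big(a_n|\mathcal M_n-\theta|\le n\big)\,d\theta\le2ne^{\varepsilon n-n^2}.$$
The right side is summable, so the integrand tends to zero for almost every $\theta$. ∎
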